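\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\bB}{\boldsymbol{B}}
\newcommand{\bG}{\boldsymbol{G}}
\newcommand{\bL}{\boldsymbol{L}}
\newcommand{\bM}{\boldsymbol{M}}
\newcommand{\bQ}{\boldsymbol{Q}}
\newcommand{\bR}{\boldsymbol{R}}
\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\bW}{\boldsymbol{W}}
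\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bD}{\boldsymbol{\Delta}}
\newcommand{\bOm}{\boldsymbol{\Omega}}
\newcommand{\bPi}{\boldsymbol{\Pi}}
\newcommand{\bSig}{\boldsymbol{\Sigma}}
\newcommand{\hL}{\widehat{\bL}}
\newcommand{\hS}{\widehat{\bS}}
\newcommand{\hO}{\widehat{\cO}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ps}[2]{\langle #1\,\vert\,#2\rangle}

\title{Outliers and Missing Links in Networks: a Short Proof without Peeling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaucher, Klopp and Robin showed that one convex programme both identifies the outliers of a partially observed network and estimates the connection probabilities of the other nodes. We give short, self-contained proofs of these two guarantees. Exact detection reduces to counting observed edges. The estimation bound, which was obtained by peeling and Bousquet's inequality, follows from Markov's inequality once the nuclear norm is subtracted inside the relevant supremum. The estimator and its tuning parameters are unchanged, and one term of the original error bound disappears.
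\end{abstract}

\section{Introduction}

Network data often suffer from two defects at once. Some pairs of nodes are never examined, and a few nodes, such as fake accounts in a social network, do not follow the pattern shared by the others. Cai and Li \cite{CL} studied community detection in the presence of such outliers. Gaucher, Klopp and Robin \cite{GKR} addressed both defects by fitting a low-rank matrix plus a column-sparse matrix to the observed entries. Their main results are that this estimator recovers the set of outliers exactly \cite[Theorems 2 and 3]{GKR}, and that its error on the remaining nodes has the right dependence on the sparsity of the graph, with no logarithmic loss \cite[Theorem 4 and Corollary 1]{GKR}.

The hardest step in their analysis is to pass from the error on the sampled entries to the error on all entries. In matrix completion this step is called restricted strong convexity, and since \cite{NW} it has had a standard proof. The candidate errors are cut into slices (``peeling''). On each slice, the mean of a supremum is bounded by symmetrisation and contraction, and its deviations by an inequality of Talagrand type. The failure probabilities are then summed. The version in \cite{GKR} is close to that of Klopp \cite{Klopp}. Wainwright \cite[Chapter 10]{Wai} and Liu and Weng \cite{LW} slice along the nuclear norm and the sup-norm instead, and obtain the inequalities closest in form to ours. Peeling remains in use in recent work \cite{FLO,WW}. On a nuclear-norm ball of fixed radius, Davenport et al.\ \cite{DPBW} obtain high-probability bounds from high moments of the supremum; for a penalised estimator, however, the relevant radius is random.

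In this paper, we prove the statistical results of \cite{GKR} from two observations.
\begin{itemize}
\item \emph{A first moment is enough.} We subtract a multiple of the nuclear norm inside the supremum. The resulting variable is non-negative. Symmetrisation and contraction bound its mean by that of a variable which is \emph{exactly zero} unless a random matrix has an unusually large norm. This mean is therefore tiny, and Markov's inequality concludes. We need no slices, no cone of approximately low-rank matrices and no concentration inequality for suprema.
\item \emph{The residual is entrywise at most the observed adjacency matrix.} Together with the first-order optimality condition, this turns detection into a statement on degrees. It also bounds the effect of the outliers on estimation in one line, with no description of the sparse component.
\end{itemize}
Two short lemmas thus take the place of the ten used for these results in \cite{GKR}. Like that paper, we need a bound of Bandeira and van Handel \cite{BvH} on the norm of a random matrix. We include a proof of it, in order to justify the numerical value of the tuning parameter. The only outside tools are then the inequalities of Chernoff and Hoeffding and a net of the sphere. The convergence of the numerical algorithm \cite[Theorem 1]{GKR} is a separate question, which we do not consider.

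Several ingredients are borrowed. The contraction argument is that of Ledoux and Talagrand \cite{LT}, in the form with an additive term given by Meir and Zhang \cite{MZ}. Replacing localisation by a negative term inside a supremum is the idea behind the offset complexities of Liang, Rakhlin and Sridharan \cite{LRS}, where this term is quadratic. The splitting of the nuclear norm comes from \cite{RFP}, and the plan of first showing that no inlier is flagged comes from \cite{GKR}. We have not seen the first-moment proof of restricted strong convexity elsewhere.

\subsection{Example: a block model with hubs}

Take a stochastic block model with $k$ communities and connection probabilities at most $\rho_n$. Add $s\le n/2$ hubs, linked to each node with probability $\gamma_n$, and sample every pair with probability $p$. Suppose that $p\rho_n n\geq\log n$ and $\gamma_n s\le\rho_n n$. We shall see that a node can be flagged only if its observed degree is a large multiple of $p\rho_n n$, and that a hub must be flagged if its observed degree is a still larger multiple. Detection is thus exact once $\gamma_n/\rho_n$ exceeds a constant. The squared Frobenius error between inliers is $O(\rho_n kn/p+\gamma_n\rho_n sn)$, whether or not the hubs are detected.

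\subsection{Organisation of the paper}

Sections \ref{sec:model} and \ref{sec:procedure} recall the model and the estimator. Section \ref{sec:theory} states the results and compares them with those of \cite{GKR}. Appendix \ref{sec:proofs} contains the proofs.

\subsection{Notations}

\begin{itemize}
\item Matrices and vectors are in bold, and $\bM_{\cdot,j}$ is the $j$-th column of $\bM$. We write $\odot$ for the entrywise product and $\ps{\cdot}{\cdot}$ for the Euclidean or Frobenius scalar product.
\item The Frobenius, nuclear and operator norms are $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_{\op}$. Moreover, $\|\bM\|_\infty=\max_{ij}|\bM_{ij}|$ and $\|\bM\|_{2,1}=\sum_j\|\bM_{\cdot,j}\|_2$.
\item For $J\subset[n]^2$, the matrix $\bM_{|J}$ equals $\bM$ on $J$ and zero elsewhere. The letter $C$ denotes absolute constants.
\end{itemize}

\section{General model}\label{sec:model}

The graph has $n\ge2$ nodes, split into a set $\cI$ of inliers and a set $\cO$ of $s$ outliers. Put $I=\cI\times\cI$ and $O=[n]^2\setminus I$. The adjacency matrix $\bA$ is symmetric, with zero diagonal and independent Bernoulli entries above the diagonal. We set $\bSig=\bA-\E\bA$ and $\gamma_n=\|\E\bA\|_\infty$.

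\paragraph{Connections between inliers}
For distinct inliers, $\E\bA_{ij}=\bL^*_{ij}$. Here $\bL^*$ is symmetric, has rank $k$, vanishes on $O$, and has entries in $[0,\rho_n]$ with $\rho_n\le1/2$. In the estimation bounds we take $k\geq1$. This loses nothing, since in \cite{GKR} each inlier has a non-zero column in $\bL^*$.

\paragraph{Connections of outliers}
The entries of $\E\bA$ on $O$ are arbitrary. For $i\in\cI$ and $j\in\cO$, we write $\bS^*_{ij}=\E\bA_{ij}$.

\paragraph{Missing data pattern}
The entry $\bA_{ij}$ is observed when $\bOm_{ij}=1$. The matrix $\bOm$ is independent of $\bA$ and symmetric, with zero diagonal and independent Bernoulli entries above the diagonal. Let $\bPi=\E\bOm$ and $\|\bM\|^2_{L_2(\bPi)}=\sum_{ij}\bPi_{ij}\bM_{ij}^2$. The observed edges are recorded in $\bY=\bOm\odot\bA$.

\section{Estimation procedure}\label{sec:procedure}

Given $\lambda_1\ge0$ and $\lambda_2>0$, the estimator of \cite{GKR} is any
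\begin{equation}\label{eq:estimator}
(\hS,\hL)\in\argmin_{\bS\in[0,1]^{n\times n},\ \bL\in[0,\rho_n]^{n\times n}_{\mathrm{sym}}}
\ \frac12\|\bOm\odot(\bA-\bL-\bS-\bS^\top)\|_F^2+\lambda_1\|\bL\|_*+\lambda_2\|\bS\|_{2,1},
\end{equation}
and the flagged nodes are those of $\hO=\{j:\hS_{\cdot,j}\neq\mathbf 0\}$. Let $\bR=\bOm\odot(\bA-\hL-\hS-\hS^\top)$ be the residual, which is symmetric. For every feasible $(\bS,\bL)$,
\begin{equation}\label{eq:opt}
\ps{\bR}{\bL-\hL+2(\bS-\hS)}\le\lambda_1\big(\|\bL\|_*-\|\hL\|_*\big)+\lambda_2\big(\|\bS\|_{2,1}-\|\hS\|_{2,1}\big).
\end{equation}
Indeed, move a fraction $t$ of the way from $(\hS,\hL)$ to $(\bS,\bL)$. The quadratic term decreases by $t$ times the left-hand side, up to $O(t^2)$, and the penalty increases by at most $t$ times the right-hand side. Conversely, \eqref{eq:opt} implies optimality, by convexity. Finally, since $\hL$ and $\hS$ have non-negative entries,
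\begin{equation}\label{eq:sign}
\bR_{ij}\le\bY_{ij}\qquad\text{for all }i,j.
\end{equation}

\section{Theoretical analysis of the estimator}\label{sec:theory}

\subsection{Assumptions on the sampling scheme}

Let $\nu_n$ and $\tilde\nu_n$ satisfy $\sum_{j\in\cI}\bPi_{ij}\le\nu_n n$ for all $i\in\cI$, and $\sum_{j\in\cO}\bPi_{ij}\le\tilde\nu_n s$ for all $i\in[n]$. The natural scale for observed degrees is
\[
d_n=\nu_n\rho_n n .
\]
The next three assumptions are those of \cite{GKR}.

\begin{ass}\label{ass:1}
For some $\mu_n\in(0,1]$, we have $\bPi_{ij}\ge\mu_n$ for all distinct $i,j\in\cI$.
\end{ass}
\begin{ass}\label{ass:2}
$d_n\ge\log n$ and $\tilde\nu_n\gamma_n n\ge\log n$.
\end{ass}
\begin{ass}\label{ass:3}
$\tilde\nu_n\gamma_n s\le d_n$.
\end{ass}
\noindent In particular, $e^{-d_n}\le 1/n$ and $\nu_n n\ge2\log n\ge1$.

\subsection{Outlier detection}

Let $D_j=\sum_i\bY_{ij}$ be the observed degree of $j$, and let $D_j^{\cI}=\sum_{i\in\cI}\bY_{ij}$ count its observed links to inliers. The following deterministic lemma, proved in Appendix \ref{sec:lem-degree}, relates $\hO$ to these numbers.

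\begin{lem}\label{lem:degree}
(i) If $j\in\hO$, then $D_j\ge\lambda_2^2/4$.
(ii) If $j\notin\hO$ and $\hO\cap\cI=\emptyset$, then $(1-\rho_n)^2D_j^{\cI}\le\lambda_2^2/4$.
\end{lem}

The first part rules out false detections, which is Theorem 2 of \cite{GKR}.

\begin{thm}\label{thm:inliers}
Let $\lambda_2=19\sqrt{d_n}$, and let Assumptions \ref{ass:1}--\ref{ass:3} hold. With probability at least $1-e^{-d_n}$, every solution of \eqref{eq:estimator}, for every $\lambda_1\ge0$, satisfies $\hO\cap\cI=\emptyset$.
\end{thm}

The second part shows that well-connected outliers are not missed, which is Theorem 3 of \cite{GKR}.

\begin{ass}\label{ass:4}
Every $j\in\cO$ satisfies $\sum_{i\in\cI}\bPi_{ij}\bS^*_{ij}\ge C_0d_n$, where $C_0=105/(1-\rho_n)^2\le420$.
\end{ass}

\begin{thm}\label{thm:outliers}
Let $\lambda_2=19\sqrt{d_n}$, and let Assumptions \ref{ass:1}--\ref{ass:4} hold. With probability at least $1-(s+1)e^{-d_n}$, every solution of \eqref{eq:estimator}, for every $\lambda_1\ge0$, satisfies $\hO=\cO$. For $s\geq1$, this probability is at least $1-2s/n$.
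\end{thm}

\begin{remark}
In \cite{GKR}, $\rho_n\to0$ and Assumption \ref{ass:4} involves an absolute constant. The appendix there sets it to $152$, although the inequalities displayed there require $38^2$. Since $C_0<152$ as soon as $\rho_n\le1/6$, Theorem \ref{thm:outliers} justifies the value $152$.

Some such restriction on $\rho_n$ is necessary for this value. Take $\lambda_1=0$, $\rho_n=1/2$, and sampling probability $\nu_n=1/100$ between inliers. Let a single outlier be linked to all other nodes, with all these links observed. For large $n$, Assumptions \ref{ass:1}--\ref{ass:3} hold, and the outlier has degree $n-1>152d_n$. Yet $\lambda_2>\sqrt n$, so $(\hS,\hL)=(\mathbf 0,\bY/2)$ satisfies \eqref{eq:opt}, and this solution flags no node.
\end{remark}

\subsection{Estimation of the connection probabilities}

Let $\cK$ be the set of symmetric matrices $\bM$ that vanish on $O$ and satisfy $\|\bM\|_\infty\le\rho_n$. The next lemma, proved in Appendix \ref{sec:lem-rsc}, replaces the peeling argument.

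\begin{lem}\label{lem:rsc}
Let $\tau=80\rho_n\sqrt{\nu_n n}$. Under Assumption \ref{ass:2}, with probability at least $1-1/n$,
\[
\|\bM\|^2_{L_2(\bPi)}\le\|\bOm\odot\bM\|_F^2+\tau\|\bM\|_*+\rho_n^2\qquad\text{for all }\bM\in\cK .
\]
\end{lem}

Denote the estimation error by $\bD=(\hL-\bL^*)_{|I}$, and define, as in \cite{GKR},
\[
\Psi=16\tilde\nu_n\gamma_n\rho_n sn,\qquad \Xi=1+\frac{\rho_n\sqrt{\nu_n n}}{\lambda_1}.
\]

\begin{thm}\label{thm:estimation}
Let $\lambda_2=19\sqrt{d_n}$, and let Assumptions \ref{ass:1}--\ref{ass:3} hold. With probability at least $1-3/n$, for every positive $\lambda_1\ge3\|\bOm\odot\bSig_{|I}\|_{\op}$ and every solution of \eqref{eq:estimator},
\[
\max\Big\{\|\bD\|^2_{L_2(\bPi)},\ \mu_n\|\bD\|_F^2\Big\}\le C\left(\frac{\lambda_1^2k}{\mu_n}+\frac{\nu_n\rho_n^2kn}{\mu_n}+\Xi\Psi\right).
\]
\end{thm}

This implies Theorem 4 of \cite{GKR}, whose right-hand side contains the further term $\nu_n\rho_n^2sn$. As the event does not depend on $\lambda_1$, this parameter may be chosen from the data. The deterministic choice below gives both bounds of Corollary 1 of \cite{GKR}, again without that term.

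\begin{cor}\label{cor:fixed}
Let $\lambda_1=84\sqrt{d_n}$ and $\lambda_2=19\sqrt{d_n}$. Under Assumptions \ref{ass:1}--\ref{ass:3}, with probability at least $1-4/n$,
\[
\max\Big\{\|\bD\|^2_{L_2(\bPi)},\ \mu_n\|\bD\|_F^2\Big\}\le C\left(\frac{\nu_n}{\mu_n}\rho_nkn+\tilde\nu_n\gamma_n\rho_nsn\right).
\]
\end{cor}

\section{Conclusion}

The guarantees of \cite{GKR} come from testing \eqref{eq:opt} at three points: we erase a column of $\hS$, fill in a column of $\hS$, or replace $\hL$ by $\bL^*$. The only bound that must hold uniformly over candidate errors is Lemma \ref{lem:rsc}. Its proof uses the nuclear norm only through a tail bound on the dual norm, so it may also shorten the analysis of other penalised estimators with bounded entries.

\appendix

\section{Proofs}\label{sec:proofs}

Section \ref{sec:tools} collects known tools. The theorems and the corollary are proved in Sections \ref{sec:pf-inliers}--\ref{sec:pf-cor}, and the two lemmas in Section \ref{sec:aux}.

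\subsection{Tools}\label{sec:tools}

Let $T$ be a sum of independent Bernoulli variables. For $m\ge\E T$ and $\delta\in(0,1)$, Chernoff's bounds \cite{BLM} give
\begin{equation}\label{eq:chernoff}
\Prob(T>3m)\le e^{(e-1)m-3m}\le e^{-m},\qquad \Prob\big(T\le(1-\delta)\E T\big)\le e^{-\delta^2\E T/2}.
\end{equation}

\begin{prp}\label{prp:norm}
Let $\bX$ be a symmetric $n\times n$ matrix with zero diagonal, whose entries above the diagonal are independent, centred and in $[-1,1]$. If $v\ge\log n$ and $\sum_j\E\bX_{ij}^2\le v$ for all $i$, then
\[
\Prob\big(\|\bX\|_{\op}>28\sqrt v\big)\le ne^{-2v}.
\]
\end{prp}

With an unspecified constant in place of $28$, this follows from \cite[Corollary 3.12 and Remark 3.13]{BvH}. That version suffices for Theorem \ref{thm:estimation}, so the proof below matters only for the value $84$ in Corollary \ref{cor:fixed}. It is the comparison argument of \cite{BvH} (see \cite{LvHY} for bounded entries), run with the two-point law of \cite{Mammen}.

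\begin{proof}
If $v<2$, then $n\le7$ and $\|\bX\|_{\op}\le6<28\sqrt v$. Otherwise, let $r=\lceil v\rceil\le3v/2$, $q=2r$ and $N=3r$. Let $\xi$ be the centred variable with values $(1\pm\sqrt5)/2$. Since $\xi^2=\xi+1$, induction gives $\E\xi^\ell\ge1$ for all $\ell\ge2$. Let $\bW$ be a symmetric $N\times N$ matrix with zero diagonal and independent copies of $\xi$ above it.

Expand $\E\tr\bX^{2q}$ and $\E\tr\bW^{2q}$ over closed walks of length $2q$. Only walks that use each of their edges at least twice contribute. Group them by shape, that is, up to relabelling of the vertices, and consider a shape with $m$ vertices; necessarily $m\le q+1$. For $\bX$, each walk contributes at most the product of the $\E\bX_{ij}^2$ over a fixed spanning tree of the shape. Summing over labels, one leaf at a time, the shape contributes at most $nv^{m-1}$. For $\bW$, it contributes at least $N(N-1)\cdots(N-m+1)\ge Nv^{m-1}$. Hence
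\[
\E\|\bX\|_{\op}^{2q}\le\E\tr\bX^{2q}\le\frac nN\,\E\tr\bW^{2q}\le n\,\E\|\bW\|_{\op}^{2q}.
\]
For a unit vector $\bx$, Hoeffding's inequality gives $\Prob(|\bx^\top\bW\bx|>t)\le2e^{-t^2/5}$, so $\E(\bx^\top\bW\bx)^{2p}\le2\cdot5^pp!$ for every integer $p\geq 1$. Moreover, $\|\bW\|_{\op}\le2\max|\bx^\top\bW\bx|$, where $\bx$ runs over a $1/4$-net of the sphere with at most $9^N$ points \cite[Lemmas 5.2 and 5.4]{Ver}. Take $p=2N\geq12$, for which $2\,p!\le(p/2)^p$. Then
\[
\E\|\bW\|_{\op}^{2p}\le4^p\cdot3^p\cdot2\cdot5^pp!\le(30p)^p=(180r)^p .
\]
As $q\le p$, Jensen's inequality gives $\E\|\bW\|_{\op}^{2q}\le(270v)^q$. By Markov's inequality, the probability in the statement is at most $n(270/784)^q\le ne^{-q}\le ne^{-2v}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:inliers}}\label{sec:pf-inliers}

An inlier $j$ has $\E D_j\le\nu_n\rho_nn+\tilde\nu_n\gamma_ns\le2d_n$. By \eqref{eq:chernoff}, the event
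\[
\cE=\{D_j\le6d_n\text{ for all }j\in\cI\}
\]
fails with probability at most $ne^{-2d_n}\le e^{-d_n}$. Since $\lambda_2^2/4=90.25\,d_n$, Lemma \ref{lem:degree}(i) shows that no inlier is flagged on $\cE$. \qed

\subsection{Proof of Theorem \ref{thm:outliers}}

For $j\in\cO$, Assumption \ref{ass:4} reads $\E D_j^{\cI}\ge105\,d_n/(1-\rho_n)^2$. If $\cE$ holds and $j$ is not flagged, Lemma \ref{lem:degree}(ii) gives
\[
D_j^{\cI}\le90.25\,d_n/(1-\rho_n)^2\le0.86\,\E D_j^{\cI}.
\]
By \eqref{eq:chernoff}, this has probability at most $\exp(-0.14^2\cdot105\,d_n/2)\le e^{-d_n}$. A union bound over the $s$ outliers and the failure of $\cE$ concludes. \qed

\subsection{Proof of Theorem \ref{thm:estimation}}

The number of observed edges with an endpoint in $\cO$ has mean at most $\tilde\nu_n\gamma_nsn$, and is zero if $s=0$. By \eqref{eq:chernoff} and Assumption \ref{ass:2}, it is at most $3\tilde\nu_n\gamma_nsn$ with probability at least $1-1/n$. We work on the intersection of this event, of $\cE$, and of the event of Lemma \ref{lem:rsc}. Its probability is at least $1-3/n$.

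\paragraph{Error on the sampled entries}
By \eqref{eq:sign} and $0\le\hL_{ij}\le\rho_n$,
\[
\ps{\bR}{\hL_{|O}}\le\rho_n\sum_{(i,j)\in O}\bY_{ij}\le 6\tilde\nu_n\gamma_n\rho_nsn\le\Psi .
\]
No inlier is flagged, so $\bR_{|I}=\bOm\odot(\bSig_{|I}-\bD)$. We also have $\hL-\bL^*=\bD+\hL_{|O}$, and $\|\hL\|_*\ge\|\hL_{|I}\|_*=\|\bL^*+\bD\|_*$ because passing to a submatrix cannot increase the nuclear norm. Thus \eqref{eq:opt}, applied to $(\hS,\bL^*)$, yields
\begin{equation}\label{eq:basic}
\|\bOm\odot\bD\|_F^2\le\ps{\bOm\odot\bSig_{|I}}{\bD}+\lambda_1\big(\|\bL^*\|_*-\|\bL^*+\bD\|_*\big)+\Psi .
\end{equation}
The scalar product is at most $\lambda_1\|\bD\|_*/3$. Let $\bQ$ be the orthogonal projection onto $\ker\bL^*$, and let $\bB=\bD-\bQ\bD\bQ$. This matrix has rank at most $2k$, and $\|\bB\|_F\le\|\bD\|_F$. As the symmetric matrices $\bL^*$ and $\bQ\bD\bQ$ have orthogonal ranges,
\[
\|\bL^*+\bD\|_*-\|\bL^*\|_*\ge\|\bQ\bD\bQ\|_*-\|\bB\|_*\ge\|\bD\|_*-2\|\bB\|_*\ge\|\bD\|_*-\sqrt{8k}\,\|\bD\|_F .
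\]
Substituting in \eqref{eq:basic}, we obtain
\begin{equation}\label{eq:sampled}
\|\bOm\odot\bD\|_F^2+\tfrac23\lambda_1\|\bD\|_*\le\lambda_1\sqrt{8k}\,\|\bD\|_F+\Psi .
\end{equation}

\paragraph{Error on all entries}
Let $x=\max\{\|\bD\|_{L_2(\bPi)}^2,\mu_n\|\bD\|_F^2\}$. Note that $\bD\in\cK$. Assumption \ref{ass:1} gives $\mu_n|\cI|\le\nu_nn+1\le2\nu_nn$. Treating the diagonal separately and then applying Lemma \ref{lem:rsc},
\[
x\le\|\bD\|^2_{L_2(\bPi)}+\mu_n|\cI|\rho_n^2\le\|\bOm\odot\bD\|_F^2+\tau\|\bD\|_*+3\nu_n\rho_n^2n .
\]
Since $1\le120\,\Xi$ and $\tau\le120\,\Xi\cdot\frac23\lambda_1$, inequality \eqref{eq:sampled} implies
\[
x\le120\,\Xi\Big(\lambda_1\sqrt{8kx/\mu_n}+\Psi\Big)+3\nu_n\rho_n^2n .
\]
An inequality $x\le a\sqrt x+b$ implies $x\le a^2+2b$. As $\Xi\lambda_1=\lambda_1+\rho_n\sqrt{\nu_nn}$, we get
\[
x\le C\left(\frac{(\lambda_1^2+\nu_n\rho_n^2n)k}{\mu_n}+\Xi\Psi+\nu_n\rho_n^2n\right).
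\]
The last term is absorbed by the first, because $k/\mu_n\ge1$. \qed

\subsection{Proof of Corollary \ref{cor:fixed}}\label{sec:pf-cor}

For $(i,j)\in I$, we have $\E(\bOm_{ij}\bSig_{ij})^2\le\bPi_{ij}\rho_n$. Proposition \ref{prp:norm}, with $v=d_n$, shows that $3\|\bOm\odot\bSig_{|I}\|_{\op}\le\lambda_1$ with probability at least $1-1/n$. It remains to apply Theorem \ref{thm:estimation}, with $\lambda_1^2=84^2\nu_n\rho_nn$ and $\Xi\le2$. \qed

\subsection{Proof of auxiliary lemmas}\label{sec:aux}

\subsubsection{Proof of Lemma \ref{lem:degree}}\label{sec:lem-degree}

In both parts we apply \eqref{eq:opt} with $\bL=\hL$, changing only column $j$ of $\hS$.

(i) Replace this column by zero. Using \eqref{eq:sign} and the Cauchy--Schwarz inequality,
\[
\lambda_2\|\hS_{\cdot,j}\|_2\le2\ps{\bR_{\cdot,j}}{\hS_{\cdot,j}}\le2\ps{\bY_{\cdot,j}}{\hS_{\cdot,j}}\le2\sqrt{D_j}\,\|\hS_{\cdot,j}\|_2 ,
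\]
and we may divide by $\|\hS_{\cdot,j}\|_2>0$.

(ii) Replace this column, which is zero, by the vector $\by\in\{0,1\}^n$ with $\by_i=\bY_{ij}\mathbf 1_{i\in\cI}$. If $\by_i=1$, then neither $i$ nor $j$ is flagged, so $\bR_{ij}=1-\hL_{ij}\ge1-\rho_n$. Therefore
\[
2(1-\rho_n)D_j^{\cI}\le2\ps{\bR_{\cdot,j}}{\by}\le\lambda_2\|\by\|_2=\lambda_2\sqrt{D_j^{\cI}},
\]
which is the claim. \qed

\subsubsection{Proof of Lemma \ref{lem:rsc}}\label{sec:lem-rsc}

We must show that $\Prob(Z>\rho_n^2)\le1/n$, where
\[
Z=\max_{\bM\in\cK}\big\{\ps{\bPi-\bOm}{\bM\odot\bM}-\tau\|\bM\|_*\big\}.
\]
Taking $\bM=\mathbf 0$ shows that $Z\ge0$. Let $\bOm'$ be an independent copy of $\bOm$, and let $\bG=(\bOm'-\bOm)_{|I}$. We claim that
\begin{equation}\label{eq:contraction}
\E Z\le\E\max_{\bM\in\cK}\big\{\ps{\bG}{\bM\odot\bM}-\tau\|\bM\|_*\big\}\le\E\max_{\bM\in\cK}\big\{2\rho_n\ps{\bG}{\bM}-\tau\|\bM\|_*\big\}.
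\end{equation}
The first inequality is Jensen's. For the second, write $\ps{\bG}{\bM\odot\bM}=\sum_{i<j}2\bG_{ij}\bM_{ij}^2$, and replace $\bM_{ij}^2$ by $2\rho_n\bM_{ij}$ one pair at a time. At each step, condition on $|\bG_{ij}|$ and on the entries of all other pairs. If $\bG_{ij}=0$, nothing changes. Otherwise $\bG_{ij}$ is a uniform sign. Let $u(\bM)$ collect all the other terms, including $-\tau\|\bM\|_*$. The conditional expectation before the replacement is
\[
\frac12\max_{\bM,\bM'\in\cK}\Big\{u(\bM)+u(\bM')+2\big(\bM_{ij}^2-(\bM'_{ij})^2\big)\Big\}
\le\frac12\max_{\bM,\bM'\in\cK}\Big\{u(\bM)+u(\bM')+4\rho_n|\bM_{ij}-\bM'_{ij}|\Big\}.
\]
As $\bM$ and $\bM'$ can be exchanged, the absolute value may be dropped. The right-hand side is then the conditional expectation after the replacement. This proves \eqref{eq:contraction}.

The last maximum in \eqref{eq:contraction} never exceeds $2\rho_n^2n^2$. It is zero when $\|\bG\|_{\op}\le28\sqrt{2\nu_nn}$, since then $2\rho_n\ps{\bG}{\bM}\le\tau\|\bM\|_*$ for all $\bM$. As $\E\bG_{ij}^2\le2\bPi_{ij}$, Proposition \ref{prp:norm} applies to $\bG$ with $v=2\nu_nn\ge4\log n$. Markov's inequality now gives
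\[
\Prob(Z>\rho_n^2)\le\frac{\E Z}{\rho_n^2}\le2n^2\cdot ne^{-4\nu_nn}\le2n^{-5}\le\frac1n ,
\]
as required. \qed

\end{document}
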